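# THE DVORETZKY–KIEFER–WOLFOWITZ–MASSART INEQUALITY UNDER HETEROSCEDASTICITY, FOR EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

For $n$ independent real observations with arbitrary distributions, the probability that the empirical distribution function deviates somewhere from its mean by more than $\lambda/\sqrt n$ is proved to be at most $2e^{-2\lambda^2}$. This holds for every $n$ and every $\lambda>0$, so Massart's sharp inequality does not require identical distributions. Above an explicit threshold, the i.i.d. sample is also shown to maximize the tail of the one-sided Kolmogorov–Smirnov statistic. Finite-sample bounds for the least weighted squares criterion, at any fixed coefficient vector, follow.

*Keywords:* empirical distribution function, heteroscedasticity, order statistics of residuals, least weighted squares, Lorentzian polynomials

*Classification:* 62G30, 60E15, 62J05

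## 1. BASIC FRAMEWORK AND THE EMPIRICAL DISTRIBUTION OF RESIDUALS

Consider the model $Y_i=X_i'\beta^0+e_i$, $i=1,\dots,n$, with independent pairs $(X_i,e_i)$. Put $r_i(\beta)=Y_i-X_i'\beta$, and let $r^2_{(k)}(\beta)$ be the ordered squared residuals. The least weighted squares estimator minimizes $\sum_k w_k r^2_{(k)}(\beta)$. Víšek [18] bases his treatment of its consistency on the approximation of the empirical distribution function (d.f.) of heteroscedastic residuals by their average d.f., with an error of order $n^{-1/2}$. Inference in a given sample needs the actual size of this error. We study it for fixed $\beta$, assuming only independence.

**Conditions $\mathcal C$.** The real random variables $\xi_1,\dots,\xi_n$ are independent, with arbitrary d.f.'s $F_1,\dots,F_n$. Their empirical d.f. is $F^{(n)}$, and $\overline F_n=n^{-1}\sum_iF_i$.

**Theorem 1.1.** Under Conditions $\mathcal C$, for every $n\ge1$ and $\lambda>0$,
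$$P\Big(\sqrt n\,\sup_x|F^{(n)}(x)-\overline F_n(x)|>\lambda\Big)\le 2e^{-2\lambda^2}.$$

For equal $F_i$ this is the inequality of Dvoretzky, Kiefer and Wolfowitz [6] with the constant of Massart [12]. Neither the constant nor the exponent can be improved. For unequal $F_i$, the best bound of this form that we know of has the constant $2e$. It follows from Bretagnolle's comparison [5] and Reeve's one-sided inequality [14]; see [16, Chapter 25] and [13]. Heterogeneity can invalidate an i.i.d. bound: Barber and Samworth [1] show that it does so for the Benjamini–Hochberg procedure.

We also prove a counterpart, for the whole empirical process, of Hoeffding's theorem [9] on the number of successes in independent trials. Put
$$d_n=\min\{0.784\sqrt n+0.61,\ \ 0.627\sqrt n+1.59\}.$$

**Theorem 1.2.** Let Conditions $\mathcal C$ hold. If $n\ge4$ and $d\ge d_n$, or if $d\ge n-1$, then $P(n\sup_x(F^{(n)}-\overline F_n)(x)>d)$ is at most its value for an i.i.d. uniform sample.

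**Corollary 1.3.** Fix $\beta$ and $\alpha\in(0,1)$, and put $\varepsilon=\sqrt{\log(2/\alpha)/(2n)}$. Let $q_\beta$ be the quantile function of the average law of the $r_i^2(\beta)$, set to $0$ on $(-\infty,0]$ and to $\infty$ on $(1,\infty)$. With probability at least $1-\alpha$, simultaneously for all nonnegative weights,
$$\sum_kw_k\,q_\beta(k/n-\varepsilon)\le\sum_kw_k\,r^2_{(k)}(\beta)\le\sum_kw_k\,q_\beta(k/n+\varepsilon).$$

*Proof.* Apply Theorem 1.1 to the squared residuals and invert the band. □

**Reduction.** Replace $\xi_i$ by $n[\overline F_n(\xi_i-)+U_i(\overline F_n(\xi_i)-\overline F_n(\xi_i-))]$, with independent uniform $U_i$. This does not decrease the suprema. So from now on the points lie in $[0,n]$ and have densities $f_i$ with $\sum_if_i=1$. Let $N(t)$ count the points in $[0,t]$, and put
$$Z(t)=N(t)-t,\qquad D^+=\sup Z,\qquad D=\sup|Z|.$$
We have to prove $P(D>d)\le2e^{-2d^2/n}$. The symbols $P^0,E^0$ refer to the i.i.d. case.

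Cut $[0,n]$ into consecutive cells $1,\dots,r$. A *band* is an event given by lower and upper bounds on the partial sums of the cell counts. An *upper band* has only upper bounds. For suitable cells, $\{D\le d\}$ is a band and $\{D^+\le d\}$ is an upper band. The probability of a band is a symmetric multilinear form $V(P_1,\dots,P_n)$ in the vectors of cell probabilities. For an upper band it increases when an argument increases stochastically.

Section 2 proves Theorem 1.2, which together with [12] settles wide bands. Section 3 treats the remaining ones by a two-sided argument, which includes a short numerical table.

## 2. LARGE DEVIATIONS ARE MOST LIKELY FOR IDENTICAL DISTRIBUTIONS

Let $\varphi,\Phi$ be the standard normal density and d.f. Put
$$L(y)=\varphi(y)+y\Phi(y),\qquad \mu(y)=y/L(y).$$
Since $\mu'=\varphi/L^2$, the function $\mu$ increases from $-\infty$ to $\mu(\infty)=1$. Write $\langle R\rangle$ for the sum of the coordinates of $R\in\mathbb R^r$, and $\delta_x$ for the point mass on cell $x$.

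The first lemma is a discrete relative of Ehrhard's inequality [7]. Its induction is inspired by the Bochner method of Shenfeld and van Handel [15].

**Lemma 2.1.** Let $V$ belong to an upper band, and let $P_*$ be a probability vector. Suppose that each of $P_3,\dots,P_n$ is a point mass or is stochastically at least as large as $P_*$. Put $A=V(\cdot,\cdot,P_3,\dots,P_n)$, and assume $W:=A(\delta_1,P_*)=\Phi(y)>0$.

Then some $R_0$ satisfies $A(R_0,\delta_x)=1$ for all $x$ and $\langle R_0\rangle\ge\mu(y)$. Consequently, for every probability vector $P$ with $A(P,P)>0$, every $R$ and every real $t$,
$$A(R,R)\le\frac{(A(R,P)+t)^2}{A(P,P)}-2t\langle R\rangle-\mu(y)t^2.\tag{1}$$

*Proof.* By Lemma A.1, $A$ has at most one positive eigenvalue, so $A(R,R)A(P,P)\le A(R,P)^2$. Thus (1) with $t=0$ holds even when $W=0$. Applying it to $R+tR_0$ gives (1) in general.

We find $R_0$ by induction on the number of $P_i$ that are not point masses. If there is none, $A$ has entries $0$ and $1$, and $A(\delta_r,\delta_x)\ge W>0$. So $R_0=\delta_r$ works.

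Otherwise let $P=\sum_xp_x\delta_x$ be one of them. Replacing it by $\delta_x$ defines $A_x$ and $W_x=\Phi(y_x)$, with $A=\sum p_xA_x$ and $W=\sum p_xW_x$. Symmetry and monotonicity give
$$A_x(R,P)=A(R,\delta_x),\qquad A_x(P,P)=V(\delta_x,P,P,\dots)\ge\max(W_x,W).\tag{2}$$

Suppose first that the equations for $R_0$ have no solution. Then some $R$ in the kernel of $A$ has $\langle R\rangle=1$. Inequality (1) for $A_x$ with $t=0$ gives $A_x(R,R)\le0$. If $W_x>0$, a small $t>0$ gives $A_x(R,R)<0$. Since $W>0$, this contradicts $A(R,R)=0$.

Suppose next that a solution has $\langle R_0\rangle=\mu(z)$ with $z<y$. Put $R=L(z)R_0$, so that $\langle R\rangle=z$ and $A(R,R)=zL(z)$. By (1) for $A_x$, (2) and Lemma A.2,
$$A_x(R,R)\le zL(z)+\Phi(z)-W_x.$$
Averaging over $x$ gives $W\le\Phi(z)$, again a contradiction. □

For real $e$ put $S_e=\lceil D^+-e\rceil$. Part (i) of the next lemma is Bretagnolle's argument [5].

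**Lemma 2.2.**

(i) $E(S_e-c)_+\le E^0(S_e-c)_+$ for all real $c$.

(ii) Replacing two d.f.'s by their pointwise maximum and minimum does not increase $P(D^+\le d)$.

*Proof.* Fix all points but two, say $x$ and $y$, and let $N'$ count the fixed ones. Let $s_0$ be the maximum of $\lceil N'(t)-t-e\rceil$. Let $\tau_1\le\tau_2$ be the suprema of the times at which this function is at least $s_0$ and at least $s_0-1$. Almost surely $s_0\le S_e\le s_0+2$, and
$$1\{S_e\le s_0\}=1\{x,y>\tau_1\}-1\{x,y\in(\tau_1,\tau_2]\},\qquad 1\{S_e\le s_0+1\}=1-1\{x,y\le\tau_1\}.$$

(i) By linear interpolation it suffices to treat integers $c$. Then $(S_e-c)_+$ has the form $g(x)+g(y)+1\{x,y\in I\}$ for an interval $I$, possibly empty. So replacing the laws of $x$ and $y$ by their average does not decrease the expectation. Among the maximizing tuples of cell probabilities with the given sum, one with the least sum of squares therefore has equal members.

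(ii) Take $e=d$. If the two survival functions are $G$ and $H$, the conditional probability of $\{D^+\le d\}$ is constant or has the form
$$G(\tau)H(\tau')+G(\tau')H(\tau)-G(\tau')H(\tau').$$
Sorting preserves the last term and, by the rearrangement inequality, minimizes the sum of the first two. □

The next lemma bounds a median. The second half of its proof is a discrete version of Kwapień's remark [11] that a convex function of a Gaussian vector has its median below its mean.

**Lemma 2.3.** Let $n\ge4$ and $d\ge d_n$. Every reduced sample of size $m=n-1$ satisfies $P(D^+\le d-1)\ge1/2$.

*Proof.* Put $S=S_{d-1}$, $G_k=P(S\le k)$ and $p_k=G_{k+1}-G_k$. Adjoin two points and two cells: a leftmost cell counted in every constraint, and a rightmost cell counted in none. For the upper band at level $k+2$,
$$A(\delta_1,\delta_1)=G_k,\qquad A(\delta_1,\delta_r)=G_{k+1},\qquad A(\delta_r,\delta_r)=G_{k+2}.$$
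Hence the sequence $G_k$ is log-concave, and the support of $S$ is an interval of integers. Put $\eta(\Phi(z))=z/\varphi(z)$. Use (1) with $P=P_*=\delta_1$ and $R=\delta_r-\delta_1$, and minimize over $t$. This gives
$$p_{k+1}\le p_k\big(1-\eta(G_k)p_k\big)\qquad\text{if }0<G_k<1.\tag{3}$$
By Lemma A.3, $E^0S=Q_m/2+3/2-d$. We suppose $G_0<1/2$ and show that $d<d_n$.

*First bound.* We claim that $\int_{1/5}^1G^{-1}(u)\,du\ge9/20$. This is clear if $G_0=0$. Otherwise log-concavity gives $G_j\le e^{hj}/2$ for all $j$, with some $h>0$. The integral is then at least $\frac12+\sum_{j\ge1}g(jh)$, where
$$g(s)=(1-e^s/2)_+-(e^{-s}/2-1/5)_+.$$
We have $g\ge-1/20$ everywhere and $g\ge1/20$ on $[0,0.3]$, while $g<0$ only within $(0.62,0.92)$. The latter interval contains at most one more multiple of $h$ than $(0,0.3]$. The claim follows.

Now use Lemma 2.2(i) with $c=2-d$. If $u$ is the fractional part of $d$, Lemma A.3 gives $E^0(c-S)_+=(1-u)P^0(D^+\le u)\le0.44/m$. Thus
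$$\tfrac9{20}+\tfrac45(d-2)\le E(S-c)_+\le\tfrac12Q_m-\tfrac12+0.44/m,$$
that is, $d\le\frac58Q_m+\frac{13}{16}+0.55/m$. The right side is less than $0.784\sqrt n+0.61$. For $n=4$ this follows from $Q_3=17/9$. For $n\ge5$ use $Q_m\le\sqrt{\pi/2}\,(\sqrt n-0.41/\sqrt n)-1/3$, a consequence of Lemma A.3.

*Second bound.* For $u=\Phi(z)$ put $\chi(u)=\varphi(z)L(-|z|)$ and $\gamma(u)=u-1\{u\ge\frac12\}$. Then $\chi(0)=\chi(1)=0$. With right derivatives at $\frac12$,
$$\chi'+\eta\chi=\gamma,\qquad \chi''=-2\eta\gamma=2|z|\Phi(-|z|)/\varphi(z).$$
So $\chi''$ lies in $[0,2]$ and increases with $|z|$, while $\chi'$ jumps by $-1$ at $\frac12$.

Put $Y_k=\chi(G_k)/p_k$ if $0<G_k<1$, and $Y_k=0$ otherwise. Let $a_k$ be the average of $\chi'$ over $[G_k,G_{k+1}]$. For $0<G_k<1$, inequality (3) gives
$$Y_{k+1}-Y_k\ \ge\ \frac{a_k+\eta\chi}{1-\eta p_k}\ =\ \gamma+\frac{a_k-\chi'-\frac12\chi''p_k}{1-\eta p_k},$$
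with all functions evaluated at $G_k$. The denominator is positive, and it is at least $1$ when $G_k<\frac12$. There are three cases.

- If $G_k\ge\frac12$, the last numerator is nonnegative, because $\chi''$ increases there.
- If $G_{k+1}<\frac12$, that numerator is at least $-p_k^{-1}\int(G_{k+1}-u)(2-\chi''(u))\,du$, the integral being over $[G_k,G_{k+1}]$. By Chebyshev's integral inequality this is at least $-\frac12\int(2-\chi'')$. These losses total at most $\frac12\int_0^{1/2}(2-\chi'')=\frac14$.
- For the index $k_0\ge0$ with $G_{k_0}<\frac12\le G_{k_0+1}$, we have $a_{k_0}\ge\chi'-1$. So the increment is at least $\gamma-1$.

If $G_k=0$, the increment is at least $0=\gamma(0)$. Summing over $k$,
$$\tfrac54\ge\sum_k\gamma(G_k)=k_0+1-ES.$$
Hence $E^0S\ge ES\ge-\frac14$, and $d\le Q_m/2+7/4<0.627\sqrt n+1.59$. □

*Proof of Theorem 1.2.* If $d\ge n-1$, then $1\{D^+>d\}=(S_d)_+$, and Lemma 2.2(i) applies.

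Let $n\ge4$ and $d\ge d_n$. Minimize $V=P(D^+\le d)$ over tuples of cell probabilities with the given sum. Among the minimizers, choose one with the least sum of squares of all cumulative probabilities. Sorting preserves that sum, so by Lemma 2.2(ii) we may assume that $P_1,\dots,P_n$ increase stochastically.

Put $A=V(\cdot,\cdot,P_2,\dots,P_{n-1})$ and $P_*=P_1$. Spread each law uniformly within the cells, and let $N'$ count the first $n-1$ points. Since $EN'(t)\le t$, Lemma 2.3 gives
$$A(\delta_1,P_1)\ge P\big(\sup(N'-EN')\le d-1\big)\ge\tfrac12 .$$
So $\mu(y)\ge0$ in Lemma 2.1. Taking $t=-A(R,P)$ in (1) shows that $A(R,R)\le0$ whenever $\langle R\rangle=0$.

Averaging $P_1$ and $P_n$ changes $V$ by $\frac14A(P_1-P_n,P_1-P_n)\le0$. It also strictly lowers the sum of squares unless $P_1=P_n$. Hence all the $P_i$ coincide. □

## 3. NARROW BANDS KEEP ENOUGH PROBABILITY

Let $K_d$ be the set of ordered tuples $0\le t_1\le\dots\le t_n\le n$ with $k-d\le t_k\le k-1+d$ for all $k$. Define
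$$I_\rho(d)=\int_{K_d}\prod_k\rho(t_k)\,dt,\qquad C(n,d)=\frac{n!}{n^n}\inf_\rho\ I_\rho(d)\exp\Big(-\int_0^n\log\rho\Big),$$
where $\rho$ runs over measurable functions bounded away from $0$ and $\infty$.

**Lemma 3.1.**

(i) $P(D\le d)\ge C(n,d)$.

(ii) Let a random ordered $n$-tuple $(t_k)$ in $[0,n]$ have a density with finite entropy $h$, and let $m(t)$ be its mean number of points in $[0,t]$. If $(m(t_k))_k\in K_d$ almost surely, then $C(n,d)\ge e^h\,n!/n^n$.

*Proof.* (i) For $\rho=\sum x_if_i$ with $x_i>0$, the polynomial of Lemma A.1 equals $n!I_\rho(d)$. Jensen's inequality gives $\int\log\rho\ge\sum\log x_i$. Apply that lemma.

(ii) Substitute $m(t_k)$ for the integration variables and use Jensen's inequality:
$$\log I_\rho(d)\ge h+E\sum_k\log\big(\rho(m(t_k))m'(t_k)\big)=h+\int\log\rho+\int m'\log m'.$$
The last integral is nonnegative, since $\int_0^nm'=n$. □

**Lemma 3.2.** Between consecutive points of $\{1,\frac32,2,\dots\}$, the function $\log C(n,\cdot)$ lies above its chord.

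*Proof.* Write $d=\theta_0d_0+\theta_1d_1$, where $d_0$ is an integer, $d_1=d_0\pm\frac12$, and the $\theta_i>0$ add up to $1$. Let $E_1$ consist of the points within $\theta_1/2$ of an integer, and let $E_0$ be the rest of $[0,n]$.

Put $\tau_i(t)=|E_i\cap[0,t]|/\theta_i$. This map sends $k-d$ to $k-d_i$ and $k-1+d$ to $k-1+d_i$, all truncated to $[0,n]$. Define $\rho_i$ by $\rho_i\circ\tau_i=\rho$ on $E_i$. Then $\int\log\rho=\sum\theta_i\int\log\rho_i$, and the primitives satisfy $R=\sum\theta_iR_i\circ\tau_i$.

Now $I_\rho(d)$ is the volume of the polytope
$$\{y_1\le\dots\le y_n:\ R(k-d)\le y_k\le R(k-1+d)\}.$$
It contains the Minkowski combination, with weights $\theta_i$, of the polytopes for $(\rho_i,d_i)$. The Brunn–Minkowski inequality completes the proof. □

We now construct a random tuple for Lemma 3.1(ii). In the middle of $[0,n]$ it imitates a Poisson process conditioned to stay in the band forever, whose law is symmetric. Two short bridges attach it to the endpoints.

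Fix $d\ge\frac32$ with $2d$ an integer. Define $b\in(0,0.95)$ and $\kappa$ by
$$b(2d+\kappa)=\pi,\qquad b\kappa=\arctan(1/b-\cot b).$$
Comparison of power series gives $\frac13\le\kappa\le\frac13+b^2/90$. Put
$$g=\frac b{\sin b},\qquad M=d\cos b\kappa+\tfrac12\cot b\,\sin b\kappa,\qquad \bar c=\log g+\frac{bd\sin b\kappa+0.065\,gb^2}{M}.$$
On $\{1-d,2-d,\dots,d-1\}$ consider the symmetric probability law
$$\pi_z=\frac{\sin b(d+z)\,\sin b(d-z)}M=\frac{\cos2bz+\cos b\kappa}{2M}.$$

Choose $T\in d+\mathbb Z$ with $T\ge d-1$, and $a\in(0,d]$. Place $T+z$ independent uniform points in $[0,T]$. Let $\alpha^\pm_z$ be the probability that $\pm Z(t)>a+(d-a)t/T$ for some $t\le T$; we call these events crossing the upper and the lower wall. Let $p_z$ be the probability of crossing neither. We require $p_z>0$ and
$$\sum_z\pi_z(T+z)\frac{\alpha^+_z-\alpha^+_{z-1}}{1-\alpha_z^+}\le d-a,\qquad \sum_z\pi_z(T+z)\frac{\alpha^-_{z-1}-\alpha^-_{z}}{1-\alpha_z^-}\le d-a.\tag{4}$$

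**Lemma 3.3.** Under these requirements, if $n\ge2T$ and $c\ge\bar c$, then
$$\log C(n,d)\ge\log\frac{n!\,e^n}{n^n}-nc+B-\log d\tag{5}$$
for every $B$ not exceeding
$$\log d+2Tc+\sum_z\pi_z\Big[2\log\frac{p_z\,e^{-T}T^{T+z}}{(T+z)!}-\log\pi_z\Big].\tag{6}$$

*Proof.* *The middle part.* In the coordinate $u=Z(t)+d$, put
$$J(u)=g\sin b(u+\kappa)\sin b(u+1),\qquad\nu_0(u)=\sin bu\,\sin b(u+\kappa),\qquad \nu(u)=\int_{[u-1,u]\cap[0,2d-1]}J.$$
The equation for $\kappa$ says exactly that $\int_{u-1}^uJ=\nu_0(u)$. So $\nu=\nu_0$ on $[1,2d-1]$, and both functions are symmetric about $d$.

Draw $Z(T)$ from $(\pi_z)$. On $[T,n-T]$ let $N$ jump at rate $J(u)/\nu(u)$ when $u\le2d-1$, and at rate $0$ otherwise. The forward equations are solved by $P(N(t)=k)=\nu(k-t+d)/M$. Hence $|Z|\le d$ throughout, and $Z(t)$ has the law $(\pi_z)$ at all times $t\in d+\mathbb Z$, including $n-T$. Given $Z(T)$, the entropy of the jump times is $(n-2T)(1-c_*)$, where
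$$Mc_*=\int_0^{2d-1}J\log\frac J\nu=M\log g+\int_0^{2d}\nu(u)\,b\cot bu\,du+\int_0^1J\log\frac{\nu_0}\nu .$$

Put $\Delta=\nu_0-\nu$ on $[0,1]$. There $\nu'=J$, so integration by parts turns the last integral into $\int_0^1\Delta\,\nu_0'/\nu_0$. Also $\int_0^{2d}\nu_0\,b\cot bu\,du=bd\sin b\kappa$. Using symmetry on $[2d-1,2d]$, we get
$$Mc_*=M\log g+bd\sin b\kappa+2\int_0^1\Delta(u)\,b\cot b(u+\kappa)\,du.$$
Here
$$\Delta(u)=g\int_0^u\sin bs\,\sin b(1-\kappa-s)\,ds=g\int_u^1\sin bs\,\sin b(s-1+\kappa)\,ds.$$
Use the first form for $u\le1-\kappa$ and the second otherwise. This gives
$$0\le\Delta(u)\le gb^2\Big[\tfrac13u^2(1-u)+\tfrac12(\kappa-\tfrac13)(1-u^2)1\{u>1-\kappa\}\Big].$$
Since $b\cot b(u+\kappa)\le1/(u+\kappa)$, the last term of $Mc_*$ is at most
$$gb^2\big[\tfrac2{81}(4\log4-3)+\kappa^2(\kappa-\tfrac13)\big]<0.065\,gb^2.$$
Thus $c_*\le\bar c$.

*The ends.* Given $Z(T)=z$, put $T+z$ uniform points in $[0,T]$, conditioned to cross neither wall. Treat $[n-T,n]$ in the same way after the reflection $t\mapsto n-t$. The total entropy is
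$$h=-\sum_z\pi_z\log\pi_z+(n-2T)(1-c_*)+2\sum_z\pi_z\log\frac{p_zT^{T+z}}{(T+z)!}.$$
So (5) follows from Lemma 3.1(ii), once its condition on $m$ is checked.

In the middle part, $m$ is nondecreasing and fixes the points of $d+\mathbb Z$, which suffices.

For $t\le T$, condition first only on not crossing the upper wall. The intensity of the points is then at most $\frac{T+z}T\cdot\frac{1-\alpha^+_{z-1}}{1-\alpha_z^+}$. By Lemma A.4, adding the lower wall can only increase $EN(t)$. Averaging over $z$ and using (4) gives
$$m(t)\ge t-(d-a)(1-t/T).$$
With only the lower wall, the intensity is at least $\frac{T+z}T\cdot\frac{1-\alpha^-_{z-1}}{1-\alpha_z^-}$, and in the same way $m(t)\le t+(d-a)(1-t/T)$. Hence $|N-m|\le d$ on $[0,T]$, and by symmetry on $[n-T,n]$. □

**Lemma 3.4.** For $d\le8.5$, inequality (5) holds for $n\ge2T$ with the values $T,c,B$ of Table 1. For $d\ge9$ with $2d$ an integer, it holds for $n\ge0.434\,d^2$ with
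$$c=\frac{\pi^2}{8(d+1/7)^2},\qquad B=-0.078-\frac{0.19}d.$$

**Table 1.** The last two columns are used in the proof of Theorem 1.1.

| $d$ | $T$ | $c$ | $B$ | $s_0$ | $B^*$ |
|---|---|---|---|---|---|
| 1 | 0 | 1 | 0 | | |
| 1.5 | 0.5 | 0.4853 | −0.110 | | |
| 2 | 1 | 0.2762 | −0.064 | 0.84 | −0.066 |
| 2.5 | 1.5 | 0.1793 | −0.064 | 0.92 | −0.072 |
| 3 | 2 | 0.1260 | −0.064 | 1.03 | −0.076 |
| 3.5 | 3.5 | 0.0935 | −0.067 | 1.10 | −0.077 |
| 4 | 4 | 0.0721 | −0.063 | 1.16 | −0.076 |
| 4.5 | 4.5 | 0.0574 | −0.063 | 1.21 | −0.075 |
| 5 | 5 | 0.0467 | −0.068 | 1.25 | −0.073 |
| 5.5 | 6.5 | 0.0388 | −0.067 | 1.28 | −0.072 |
| 6 | 8 | 0.0327 | −0.060 | 1.37 | −0.075 |
| 6.5 | 8.5 | 0.0280 | −0.064 | 1.45 | −0.079 |
| 7 | 10 | 0.0242 | −0.060 | 1.51 | −0.080 |
| 7.5 | 11.5 | 0.0212 | −0.058 | 1.57 | −0.087 |
| 8 | 13 | 0.0186 | −0.056 | 1.63 | −0.098 |
| 8.5 | 14.5 | 0.0165 | −0.055 | 1.68 | −0.103 |

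*Proof.* For $d=1$, apply Lemma 3.1(ii) to the uniform law on the cube $K_1$.

For $d>1$, write $k=T+z$, and $j=d\mp z$ for the gap to the relevant wall at time $T$. Lemma A.5, applied after reflection in the case of the lower wall, gives
$$\alpha_z^\pm\le\exp(-2aj/T_k^\pm),\qquad T^\pm_k=\frac{(2k+T\pm(d-a))^2}{9k}.\tag{7}$$
Moreover, $\alpha_z^+=0$ if $k\le a$, and $\alpha_z^-=0$ if $T\le d$.

*The table.* We use the following values of $a$ and bounds on $\alpha_z^\pm$.

- For $d\le2$ take $a=d$. No crossing is possible.
- For $d=2.5$ take $a=2.45$. The only nonzero probability is $\alpha^+_{3/2}=(11/31)^3$.
- For $d=3$ take $a=2.94$. The only nonzero ones are $\alpha_1^+=(3/103)^3$ and $\alpha_2^+\le(53/103)^4+4(3/103)^3$.
- For $d\ge3.5$ take $a=0.95d$ and use (7).

The sums in (4) are at most $\sum\pi_zk\,\alpha_z^+/(1-\alpha_z^+)$ and $\sum\pi_zk\,\alpha^-_{z-1}$. These are below $0.03$ for $d=2.5$ and $d=3$, and below $0.045d$ in the later rows. So (4) holds. The entries $c$ and $B$ come from evaluating $\bar c$ and the finite sum (6), with $p_z\ge1-\alpha_z^+-\alpha_z^-$. We rounded $c$ up and $B$ down.

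*The case $d\ge9$.* Here $b^2<0.0294$, $\kappa<0.334$ and $M\ge d+0.149$. It follows that $\bar c\le\frac12b^2(1+0.042/d)\le c$. Take $a=0.95d$, and choose $T$ so that
$$\sigma:=b^2(T+\tfrac12)\in[\tfrac12,\tfrac12+b^2).$$
Then $0.2d^2\le T\le0.217d^2$.

The numbers $T_k^\pm$ are convex in $k$. Evaluation at the endpoints gives $T_k^\pm\le0.262d^2$ for $|z|\le d$, and $T_k^-\le T$ for $-d\le z\le0$. Put $\gamma=7.25/d$ and $\gamma'=8.75/d$. Then
$$\alpha_z^\pm\le e^{-\gamma j},\qquad \alpha_z^-\le e^{-\gamma'j}\ \ (z\le0),\qquad \pi_z\le \bar\pi_j:=2.468\,j(j+\kappa)/d^3.$$
We shall expand in powers of $e^{-\gamma j}$ and use $\sum_jj^2e^{-xj}\le2/x^3$ and $\sum_jje^{-xj}\le1/x^2$.

To verify (4), bound $(T+z)\pi_z$ by $(T+d)\bar\pi_j\le Te^\gamma\bar\pi_j$ in the first sum. In the second sum bound it by $T\bar\pi_j$; for $z>0$ this follows from $\pi_z\le\bar\pi_d$ and $T\ge d$. The weights $\bar\pi_j/(1-e^{-\gamma j})$ increase with $j$, and the crossing probabilities decrease. So summation by parts bounds each sum by
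$$T(e^\gamma-1)\sum_{j\ge1}\frac{\bar\pi_j}{e^{\gamma j}-1}\le T(e^\gamma-1)\frac{2.468}{d^3}\Big(\frac{2\zeta(3)}{\gamma^3}+\frac{\kappa\zeta(2)}{\gamma^2}\Big)<0.046\,d.$$

Next we bound $p_z$. By Lemma A.4, the probability of crossing the farther wall, given that the nearer one is not crossed, is largest at the smallest $|z|$. There it is at most $e^{-\gamma d}/(1-e^{-\gamma(d-1/2)})<0.00072$. Therefore
$$-2\sum_z\pi_z\log p_z\le0.0015+\frac{2\cdot2.468}{d^3}\sum_{x\in\{\gamma,\gamma'\}}\Big(\frac{2\zeta(4)}{x^3}+\frac{\kappa\zeta(3)}{x^2}\Big)\le0.0527.\tag{8}$$

Put $t'=T+\frac12$, $u=bz$ and $y=\sin^2u$. By convexity and $|z|\le\frac59t'$,
$$\log\frac{(T+z)!\,(T-z)!}{\Gamma(T+1)^2}=-\sum_{i\ge1}\log\Big(1-\frac{z^2}{(T+i)^2}\Big)\le\frac{z^2}{t'}+\frac{z^4}{5t'^3}\le\frac{u^2}\sigma+0.047u^4.$$
Stirling's formula gives $2\log\big(e^{-T}T^T/\Gamma(T+1)\big)\ge-\log(2\pi t')+1/(3t')$. Further,
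$$2Tc+\frac1{3t'}\ge\sigma,\qquad \pi_z\le\frac{1-y}M,\qquad \log\frac{4b^2dM}{\pi^2}\ge-\frac{0.19}d.$$
With (8), it follows that (6) is at least
$$\sigma-\log\frac{8\sigma}\pi-\sum_z\pi_z\Big[\frac{u^2}\sigma+0.047u^4+\log(1-y)\Big]-0.0527-\frac{0.19}d.\tag{9}$$

Use the classical expansions
$$u^2=\sum_{i\ge1}a_iy^i,\qquad u^4=\sum_{i\ge2}3a_i\Big(\sum_{l<i}l^{-2}\Big)y^i,\qquad a_i=\frac{4^i}{2i^2\binom{2i}i}.$$
In the bracket of (9), the coefficients of $y^2,y^3,y^4$ are at most $0.2137$, $0.0536$ and $0.0006$. All later ones are negative, because $ia_i<0.41$ for $i\ge5$. So the bracket is at most $(1/\sigma-1)y+0.268y^2$.

For $i=1,2,3$ we have $\sum_z\cos2ibz=(-1)^{i+1}s_i$, where $s_i=\sin(ib(1+\kappa))/\sin ib$ and $s_3\le s_2\le s_1\le1+\kappa$. Consequently
$$2M\Big(4\sum\pi_zy-1\Big)\le(1-\cos b\kappa)(2s_1-2d+1)\le0,$$
$$2M\Big(8\sum\pi_zy^2-1\Big)\le(1-\cos b\kappa)(5s_1-4d+2)\le0.$$
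Finally, $\sigma-\log(8\sigma/\pi)-(1/\sigma-1)/4$ is increasing and exceeds $0.0084$ at $\sigma=\frac12$. So (9) is at least $0.0084-0.0335-0.0527-0.19/d\ge B$. □

*Proof of Theorem 1.1.* We may assume $e^{-2d^2/n}<\frac12$. Whenever Theorem 1.2 applies, Lemma A.3 gives $P(D^+>d)\le e^{-2d^2/n}$. Reflection gives the same bound for $\sup(-Z)$, and the theorem follows. This covers $n=1$, and $n=2$ with $d\ge1$.

For $n=2$ and $0.83<d<1$, Lemma 2.2(i) gives
$$P(D^+>d)\le E^0(S_d)_+=\tfrac54-d\le e^{-1}(2-d)\le e^{-d^2}.$$
In all remaining cases $d>1$, and either $n=3$ and $d<2$, or $n\ge4$ and $d<d_n$.

Interpolate $c$ and $A:=B-\log d$ linearly between the lattice values in Lemma 3.4. Put
$$s=n/d^2,\qquad G(s)=\log(1-2e^{-2/s})-\tfrac12\log2\pi s.$$
By Lemmas 3.1, 3.2 and 3.4 and Stirling's formula, it suffices to show
$$H(s,d):=A(d)+\log d-s\,c(d)d^2-G(s)\ge0.\tag{10}$$
In each case below, $n$ is large enough for Lemma 3.4 at both neighbouring lattice points.

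We have $c(d)d^2<1.235$ throughout; the bounds are given below. This makes $H$ increasing in $s$. Indeed, with $v=2/s$ we have $-G'(s)=v^2/(e^v-2)+v/4$. That exceeds $1.235$ if
$$\psi(v)=4v^2-(4.94-v)(e^v-2)$$
is positive, which follows from $\psi''>1$, $\psi(2.3)>0.1$ and $|\psi'(2.3)|<0.05$.

On a lattice interval write $c(d)=c_0-c_1d$. Then $c(d)d^2\le\Gamma:=4c_0^3/(27c_1^2)$, and $\Gamma<1.2$ on every interval below $9$.

*Case $1<d\le2$.* The function $\ell_n(d)=\log(1-2e^{-2d^2/n})$ is concave in $d$. So it suffices to compare our linear lower bound for $\log C$ with one tangent of $\ell_n$ at the two endpoints.

| $n$ | interval | lower bounds for $\log C$ | tangent at | upper bounds for the tangent |
|---|---|---|---|---|
| 3 | $[1,\,1.5]$ | −1.532, −0.504 | 1.4 | −1.66, −0.559 |
| 3 | $[1.5,\,2]$ | −0.476, −0.090 | 1.75 | −0.505, −0.096 |
| 4 | $[1.5,\,2]$ | −0.845, −0.250 | 1.8 | −0.857, −0.268 |

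The second row uses the exact factorial in (5). The other two use $n!e^n/n^n\ge\sqrt{2\pi n}$, so they prove (10) and extend to all larger $n$.

*Case $2<d\le9$.* The inequality $d<d_n$ implies
$$s>\max\Big\{\frac{1-0.61/d}{0.784},\ \frac{1-1.59/d}{0.627}\Big\}^2,\tag{11}$$
and also $s>0.84$, because $n\ge4$. So on the interval starting at a given row of Table 1 we have $s\ge s_0$. The entry $B^*$ is an upper bound for $G(s_0)+s_0\Gamma$ on that interval.

By concavity of the logarithm, $A(d)+\log d$ is at least the smaller of the two endpoint values of $B$. In every row both of these exceed $B^*$; at $d=9$ the value is above $-0.100$. This proves (10).

*Case $d>9$.* Lemma 3.4 and the error bound for linear interpolation give
$$c(d)d^2\le\frac{\pi^2}8-\frac{0.3}d,\qquad A(d)+\log d\ge-0.078-\frac{0.21}d .$$
Hence
$$H(s,d)\ge\big[-G(s)-\pi^2s/8\big]+\frac{0.3s-0.21}d-0.078.$$
On the ranges $d\le10$, $10\le d\le12$ and $d\ge12$, inequality (11) gives $s\ge1.72$, $1.79$ and $1.9$ respectively. At these values the bracket exceeds $0.049$, $0.063$ and $0.093$. In each range $H>0$. □

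## 4. CONCLUDING REMARKS

The usual confidence band $F^{(n)}\pm\sqrt{\log(2/\alpha)/(2n)}$ can be used unchanged for independent heterogeneous data, as a band for the average d.f. In regression, suppose that the average law of the errors belongs to a known class, such as the symmetric laws or the centred normal scale mixtures. Then the set of $\beta$ for which the band of the residuals contains a member of that class covers $\beta^0$ with probability at least $1-\alpha$. No condition on the variances is needed.

Our bounds do not include a supremum over $\beta$, in contrast to the asymptotic statement in [18, Lemma A.7].

The one-sided bound $e^{-2\lambda^2}$ holds for all $\lambda$ in the i.i.d. case [14], but not under Conditions $\mathcal C$. Let half of the points be uniform on each half of the interval, and put $x=e^{-2\lambda^2}$. The one-sided tail then tends to $2x^2-x^4$, which exceeds $x$ when $x>(\sqrt5-1)/2$. Theorem 1.2 gives the one-sided bound for $n\ge4$ and $\lambda\ge d_n/\sqrt n$. We have not decided whether it holds whenever $x\le\frac12$.

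## 5. APPENDIX

**Lemma A.1** (Brändén, Huh [4]; Gurvits [8]). Let $V$ belong to a band, and let $P_1,\dots,P_n$ be probability vectors. Then $V(\cdot,\cdot,P_3,\dots,P_n)$ has at most one positive eigenvalue. Moreover, with $P_x=\sum x_iP_i$,
$$V(P_1,\dots,P_n)\ge n^{-n}\inf_{x_1,\dots,x_n>0}\frac{V(P_x,\dots,P_x)}{x_1\cdots x_n}.$$

*Proof.* We check that the count vectors of a nonempty band form an M-convex set. Let $k,k'$ be two of them with $k_i>k_i'$, and let $\Sigma_j$ be the partial sums of $k-k'$. If $\Sigma_i>0$, take the first $j>i$ with $\Sigma_j\le0$. Then $k_j<k_j'$, and moving one unit of $k$ from $i$ to $j$ stays in the band. Otherwise $\Sigma_{i-1}<0$, and the same argument works to the left.

By [4, Theorem 3.10], the polynomial $V(P,\dots,P)$ is therefore Lorentzian. This property survives nonnegative linear substitutions and nonnegative directional derivatives [4, Theorem 2.10, Corollary 2.11], which gives the first assertion. It is also equivalent to strong log-concavity [4, Theorem 2.30]. A strongly log-concave homogeneous polynomial $p$ of degree $n$ in $n$ variables satisfies $\partial_1\cdots\partial_np\ge\frac{n!}{n^n}\inf p(x)/\prod x_i$ [8, Theorem 3.5]. This is the second assertion. □

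**Lemma A.2.** Let $z\in\mathbb R$, $y\in[-\infty,\infty]$ and $v=\Phi(\max(y,z))$. There is a real $t$ such that
$$(L(z)+t)^2/v-2tz-\mu(y)t^2\le zL(z)+\Phi(z)-\Phi(y).$$
For $y=-\infty$ one may take $t=0$, the term with $\mu$ being omitted.

*Proof.* For $y=\infty$ the left side is a nonconstant linear function of $t$. The case $y=-\infty$ is a limit of the finite case.

Let $y$ be finite, and put $p=\min(y,z)$, $q=\max(y,z)$ and
$$\delta=\frac{\Phi(q)-\Phi(p)}{\varphi(q)},\qquad r=\frac{L(p)-p\Phi(q)}{\varphi(q)},\qquad w=qr-p.$$
After minimization over $t$, the assertion becomes $\delta\le rw$ if $y\ge z$, and $w\le r\delta$ if $y\le z$.

We have $r\varphi(q)=\varphi(q)+\int_p^q(x-p)\varphi(x)\,dx$, so $r\ge1$. As functions of $q$, these quantities satisfy $r'=w$ and $(w\varphi)'=r\varphi$, with $w=0$ at $q=p$. Hence $r$ increases and $w\varphi(q)=\int_p^qr\varphi$. This gives $\delta\le w\le r\delta$, which implies both inequalities. □

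**Lemma A.3** (classical). For $m$ i.i.d. uniform points on $[0,m]$, the following hold.

- $P^0(D^+>d)\le e^{-2d^2/m}$ whenever the right side is at most $\frac12$ [12].
- $P^0(D^+\le u)=\frac um(1+\frac um)^{m-1}$ for $0\le u\le1$ [3].
- The location of the maximum of $Z$ is uniform, so the fractional part of $D^+$ is uniform. Also $E^0D^+=Q_m/2$, where $Q_m=m!\,m^{-m}\sum_{j<m}m^j/j!$ [2].
- $Q_m\le\frac12m!\,e^mm^{-m}-\frac13\le\sqrt{\pi m/2}\;e^{1/(12m)}-\frac13$ [17].

**Lemma A.4.** Condition a uniform sample on $[0,T]$ not to cross one of the two walls. Then increasing functions of its counting process are nonnegatively correlated, and the process increases stochastically with the sample size.

*Proof.* The Poisson probabilities are log-concave. So the values of a Poisson process at finitely many times, including $T$, have a log-supermodular law. The wall restricts this law to a sublattice. The two assertions are the FKG inequality and the monotonicity of conditional laws for such measures [10]. □

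**Lemma A.5.** Let $S(p)$ count the points in $[0,p]$ among $k\ge1$ i.i.d. uniform points on $[0,1]$. For $a,j>0$, the event that $S(p)>kp+a(1-p)+jp$ for some $p$ is empty if $a\ge k$. Otherwise its probability is at most
$$\exp\Big(-\frac{18ajk}{(3k-a+j)^2}\Big).$$

*Proof.* We follow Reeve [14]. Let $a<k$, and write the boundary as $kq(p)$. On $\{q\le1\}$, the Bernoulli divergence $\mathrm{kl}(q(p)\|p)$ attains its minimum $\epsilon$ at an interior point $p_0$. We have
$$\mathrm{kl}(q\|p)=\max_{\lambda>0}\,[q\log(1+\lambda/p)-\log(1+\lambda)].$$
Fix the $\lambda$ that is optimal at $p_0$. The line $q$ is tangent at $p_0$ to the concave curve $p\mapsto(\epsilon+\log(1+\lambda))/\log(1+\lambda/p)$, and so lies above it. Hence at any crossing the reverse martingale $(1+\lambda/p)^{S(p)}(1+\lambda)^{-k}$ is at least $e^{k\epsilon}$. Its mean is $1$, so Doob's inequality bounds the probability by $e^{-k\epsilon}$.

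Put $x=(2p+q)/3$. Massart's inequality for the divergence states that $\mathrm{kl}(q\|p)\ge(q-p)^2/(2x(1-x))$; see [12] and [14, Lemma 8]. It remains to note that
$$(q-p)\Big(k-\frac{a-j}3\Big)=a(1-x)+jx\ge2\sqrt{aj\,x(1-x)}.\qquad\square$$
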